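# When does the pairwise distortion distribution determine the cost of compression?

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise distortion distribution (PDD) gives lower bounds on the cost of compression. We ask for which memoryless sources it also gives a matching upper bound, under every translation-invariant metric and with constants independent of the dimension. For letters that are lattice-valued or have a square-integrable density, we give a complete answer: the bound holds in all dimensions if and only if it holds for one letter, and this is equivalent to a sumset condition. A second sumset condition characterizes when the PDD gives a polynomial error bound for random codebooks. Gaussian, Laplace, Poisson and bounded letters satisfy both conditions, lognormal letters only the first, and Student letters neither. For finite alphabets we find the sharp leading dependence on the smallest letter probability.

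## 1. Introduction

Nuzman, Chae, Mestav and Mitra [1] propose to predict compression performance from the PDD $F(r)$, the probability that two independent samples are within distortion $r$. This function extends the correlation integral [2]. By Jensen's inequality, it bounds from below both the information dimension and the distortion of random codebook quantization (RCQ).

A prediction also needs an upper bound. In general the PDD cannot supply one, since a small, tight cluster can account for nearly all close pairs. Accordingly, the upper bound of Chen, Nuzman and Jalali [3] uses more information, namely distortion quantiles conditioned on one of the two samples.

Upper bounds from a single ball probability are known in two special settings. For Gaussian vectors in Banach spaces, small ball probabilities control quantization [4] and the mass of randomly centered balls [5], by Gaussian isoperimetry and shift inequalities. For weighted sums of fair bits at zero distortion, Li [6], following work on subset sums [7], showed that the Shannon entropy is at most twice the min-entropy. He asked for analogues for biased and $q$-ary letters.

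In this paper we determine which letter distributions admit such a bound for *all* translation-invariant metrics, among lattice laws and laws with square-integrable density. The metric need not be a norm or be additive over coordinates. Under an explicit one-letter condition, the rate $R(r)$ needed for accuracy $r$ satisfies
$$\log\frac1{F(2r)}\le R(r)\le C\log\frac1{F(r/C)},$$
where $C$ depends only on the letter distribution. The condition is also necessary (Proposition 2). We give a parallel characterization for RCQ (Proposition 3), which yields a reverse of the lower bound in [1]. The finite-alphabet case (Proposition 4) gives the analogues sought by Li for Shannon entropy, in any abelian group and at every distortion level.

The proof uses a sequential coupling in the tradition of Marton [8]. It is related to Talagrand's control by several points [9], Dembo's entropic proof of that inequality [10], and tampering with a random set of coordinates [11]. A random splitting of the coordinates also appears in [6].

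## 2. Background

Let $G=\mathbb R^d$ or $\mathbb Z^d$, with Lebesgue or counting measure as volume. Logarithms are natural. The source $X=(\xi_1,\dots,\xi_N)$ has independent letters with law $\mathcal D$ on $G$. Primes denote independent copies.

**Standing assumption.** If $G=\mathbb R^d$, then $\mathcal D$ has a square-integrable density. This integrability condition also appears in [1, Prop. 3]. Nothing is assumed if $G=\mathbb Z^d$.

Let $\lambda$ be the law of $\xi-\xi'$. It has a continuous even density $g$, and $g\le g(0)$.

**Definition 1 (Gauge and PDD).** A *gauge* on $G^N$ is a Borel function $\|\cdot\|$ with values in $[0,\infty]$ such that $\|0\|=0$, $\|-z\|=\|z\|$ and $\|y+z\|\le\|y\|+\|z\|$. Put
$$F(r;x)=P[\|x-X'\|\le r],\qquad F(r)=E\,F(r;X),\qquad h(r)=\log\frac1{F(r)}.$$

The distortions $\rho(x,y)=\|x-y\|^\nu$ include powers of norms and Hamming distortion. The gauge $\|\sum_i z_iv_i\|$, with $v_i$ in any normed space, covers linear mixtures of independent scalar letters.

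The rate-distortion function under an almost sure constraint is
$$R(r)=\inf\{I(X;Y):\|X-Y\|\le r\text{ a.s.}\}.$$
A codebook of $L$ independent copies of $X$ has no word within $r$ of $X$ with probability
$$m_L(r)=E(1-F(r;X))^L.$$
Write $B(x,r)=\{y:\|x-y\|\le r\}$. The next lemma collects standard facts.

**Lemma 1.** *For any source,*
$$h(2r)\le E\log\frac1{F(2r;X)}\le R(r)\le E\log\frac1{F(r;X)}.\tag{1}$$
*For any probability measure $Q$, with the convention $0/0=0$,*
$$E\,\frac{Q(B(X,r))}{F(2r;X)}\le1.\tag{2}$$

*Proof.* The first inequality is Jensen's. If $\|x-y\|\le r$, then $F(2r;x)\ge F(r;y)$. For an admissible $Y$, the law $P_{X|Y}$ is carried by $B(Y,r)$, so $I(X;Y)\ge E\log(1/F(r;Y))$. This gives the second inequality. For the third, draw $Y$ from $P_X$ conditioned on $B(X,r)$, and use $I(X;Y)\le E\,D(P_{Y|X}\|P_X)$.

Finally, the left side of (2) equals $\int Q(dy)\int_{B(y,r)}P_X(dx)/F(2r;x)$, and each inner integral is at most $1$. ∎

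## 3. PDD-based upper bounds

Let $kB=B+\dots+B$ denote the $k$-fold sumset. On $[0,1]$ define
$$\varphi_1(u)=\frac{u}{\log(e/u)},\qquad \varphi_2(u)=u^2,$$
with $\varphi_1(0)=0$. Both functions increase, $\varphi_2\le\varphi_1$, and
$$\varphi_i(u')\le t^2\varphi_i(u)\quad\text{if }u'\le tu\text{ and }t\ge1.\tag{3}$$

**Definition 2 (Expansion conditions).** For $i=1,2$, the law $\mathcal D$ satisfies $(\mathrm E_i)$ if there are $k\in\mathbb N$ and $c<\infty$ such that every open symmetric set $B\subset G$ obeys
$$\lambda\big((kB)^c\big)\le c\,\varphi_i\big(\lambda(B^c)\big).$$

It suffices to check this when $\lambda(B^c)$ is below a fixed positive threshold.

We say that a statement holds *uniformly* if, for some integer $C\ge1$ depending only on $\mathcal D$, it holds for every $N$, every gauge on $G^N$, and every $r\ge0$ with $F(r)>0$. Our main estimate reverses Jensen's inequality in this sense. It is proved in Section 3.3.

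**Proposition 1.** *The following hold uniformly, with $h=h(r)$.*

1. *Under $(\mathrm E_1)$, $\;E\log(1/F(Cr;X))\le Ch$.*
2. *Under $(\mathrm E_2)$, $\;E\,F(Cr;X)^{-1/C}\le e^h$.*
3. *If $E|\xi|^\gamma<\infty$ for some $\gamma>0$, then $E\log(1/F(Cr;X))\le Ch\log(e+N/h)$, where the right side is $0$ at $h=0$.*

For the converse statements we use a special gauge. Let $B\subset G$ be open and symmetric with $\lambda(B^c)<1/3$. Its *word gauge* is $\|z\|_B=\inf\{j\ge0:z\in jB\}$, where $0B=\{0\}$.

**Lemma 2.** *Let $N=1$ and $1-F(r)\le\epsilon$. Then for $t\ge0$,*
$$1-F(2t+2r)\le2P[F(t;\xi)\le\epsilon].\tag{4}$$
*In particular, for the word gauge, $\epsilon=\lambda(B^c)<1/3$ and integer $t$,*
$$\lambda\big(((2t+4)B)^c\big)\le2P[F(t;\xi)\le\epsilon].\tag{5}$$

*Proof.* Choose $x_0$ with $F(r;x_0)\ge1-\epsilon$. If $\|x-x_0\|>t+r$, then $B(x,t)$ misses $B(x_0,r)$, so $F(t;x)\le\epsilon$. If $\|\xi-\xi'\|>2t+2r$, at least one of $\xi,\xi'$ is such a point $x$. This proves (4).

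With positive probability, $\xi-\xi'$, $\xi'-\xi''$ and $\xi''-\xi$ all lie in $B$. Thus $0\in2B\cap3B$, and so $\{\|z\|_B\le j\}\subset(j+2)B$. Now take $r=1$ in (4). ∎

### 3.1. PDD and the rate-distortion function

**Proposition 2.** *The following are equivalent.*

- (a) *Uniformly, $R(Cr)\le Ch(r)$.*
- (b) *Uniformly, $m_L(Cr)\le1/2$ for all $L\ge F(r)^{-C}$.*
- (c) *Uniformly, some codebook of at most $CF(r)^{-C}$ words comes within $Cr$ of $X$ with probability at least $1/2$.*
- (d) *Statement (a) holds when restricted to $N=1$.*
- (e) *$\mathcal D$ satisfies $(\mathrm E_1)$.*

**Remark.** A codebook that comes within $r$ of $X$ with probability $1/2$ has at least $1/(4F(2r))$ words, by Cauchy–Schwarz over its cells. So (a)–(c) all have matching lower bounds.

*Proof.* Assume (e). Proposition 1(1) and (1) give (a). For $0<b\le1$,
$$\log\frac1b=\sum_{j\ge1}\frac{(1-b)^j}{j}\ge(1-b)^L\log(L+1).$$
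Hence $m_L(Cr)\le Ch(r)/\log(L+1)$, which gives (b). The implications (a)⇒(d) and (b)⇒(c) are immediate.

Now let $B$ be open and symmetric with $\epsilon=\lambda(B^c)<1/3$. We claim that each of (c) and (d) implies, for the word gauge,
$$E\log\frac1{F(2C;\xi)}\le C\log\frac1{1-\epsilon}.\tag{6}$$
For (d), this follows from (1) and $F(1)\ge1-\epsilon$.

For (c), use the gauge $\max_i\|z_i\|_B$ and $r=1$. The codebook has $L\le C(1-\epsilon)^{-CN}$ words. Among the balls of radius $C$ around codewords, those of mass below $1/(4L)$ have total mass at most $1/4$. So with probability at least $1/4$ the source lies in one of the others, and then $\prod_iF(2C;\xi_i)\ge1/(4L)$. As $N\to\infty$, the law of large numbers for nonnegative variables gives (6).

By (6) and Markov's inequality, $P[F(2C;\xi)\le\epsilon]\le2C\epsilon/\log(1/\epsilon)$, where the right side is $0$ at $\epsilon=0$. Then (5) gives (e). ∎

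### 3.2. PDD and RCQ

**Proposition 3.** *The following are equivalent.*

- (a) *Uniformly, $E\,F(Cr;X)^{-1/C}\le1/F(r)$.*
- (b) *Uniformly, $m_L(Cr)\le L^{-1/C}/F(r)$ for all $L\ge1$.*
- (c) *Statement (a) holds when restricted to $N=1$.*
- (d) *$\mathcal D$ satisfies $(\mathrm E_2)$.*

*Proof.* Proposition 1(2) is (d)⇒(a). The bound $(1-b)^L\le\min\{1,1/(Lb)\}\le(Lb)^{-1/C}$ gives (a)⇒(b).

Assume (b). Fix a gauge on $G$, let $F$ be its PDD, and apply (b) to $\max_i\|z_i\|$. Since $(1-1/L)^L\ge1/4$ for $L\ge2$,
$$P\Big[\prod_iF(Cr;\xi_i)\le1/L\Big]\le4L^{-1/C}F(r)^{-N}.$$
Summing over dyadic $L$ gives $\big(E\,F(Cr;\xi)^{-1/(2C)}\big)^N\le C'F(r)^{-N}$, with $C'$ independent of $N$. Taking $N$th roots and letting $N\to\infty$ gives (c), with constant $2C$.

Assume (c), and put $s=1/C$. For the word gauge with $\epsilon=\lambda(B^c)<1/3$,
$$E[F(C;\xi)^{-s}-1]\le\frac{\epsilon}{1-\epsilon}.$$
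Markov's inequality and (5) give $\lambda(((2C+4)B)^c)\le\epsilon^{1+s/2}$ for all $\epsilon$ below a threshold depending on $C$. Sumsets of open symmetric sets are open and symmetric, so this bound can be iterated. After $j$ steps with $(1+s/2)^j\ge2$, we obtain (d). ∎

For $\rho=\|x-y\|^\nu$, let $\mu_L$ be the expected RCQ distortion. The lower bound of [1] is
$$\mu_L\ge\underline\mu_L:=\int_0^\infty\big(1-F(t^{1/\nu})\big)^L\,dt.$$
Under $(\mathrm E_2)$, the same curve bounds $\mu_L$ from above.

**Corollary 1.** *Assume $(\mathrm E_2)$, and let $C$ be as in Proposition 3(a). For integers $\ell\ge2$ and $L\ge\ell^{3C}$,*
$$\mu_L\le C^\nu\big(4\underline\mu_\ell+\underline\mu_1/\ell\big).$$

*Proof.* Let $s=1/C$. The coefficients in $b^{-s}=\sum_{j\ge0}c_j(1-b)^j$ are positive, $c_0=1$, and
$$\sum_{j=0}^Lc_j=\prod_{j=1}^L(1+s/j)\ge(L+1)^s.$$
Thus $b^{-s}-1\ge(\ell^3-1)(1-b)^L\ge\ell^2(1-b)^L$.

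If $F(r)>1/\ell$, Proposition 3(a) now gives $m_L(Cr)\le(1-F(r))/\ell$. Otherwise $m_L(Cr)\le1\le4(1-F(r))^\ell$. Insert these bounds in $\mu_L=C^\nu\int_0^\infty m_L(Ct^{1/\nu})\,dt$. ∎

### 3.3. Proof of the main estimate

The set $A=\{z:\|z\|\le r\}$ has $\lambda^N$-measure $e^{-h}$. We show that a random portion of a typical vector extends to a point of $A$ once $O(h)$ coordinates are discarded. The retained coordinates can then be resampled without leaving $A$, at logarithmic cost $O(h)$ (Lemma 3). Lemma 4 prices each discarded coordinate. Rare values are expensive, so Lemma 5 uses expansion to write them as sums of more common values.

For $J\subset[N]$, write $y_J$ for the restriction of $y$ to $J$. As an element of $G^N$, it is extended by zero.

**Lemma 3 (Coupling).** *Let $\lambda_1,\dots,\lambda_N$ be probability measures on standard Borel spaces, and let $A$ have product measure $e^{-h}>0$. Let $Y_i\sim\sigma_i$ be independent, where $\sigma_i=qv_i\lambda_i$ for an integer $q\ge2$ and functions $0\le v_i\le1/2$. Independently of $Y$, let $J$ contain each index independently with probability $1/q$.*

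*Using extra randomness, one can construct $Z\in A$ and a partition $J=K\cup I$ with $Z_K=Y_K$ such that the following hold.*

1. *The variable $a=\big(\bigotimes_{i\in K}\sigma_i\big)\{y:(y,Z_{K^c})\in A\}$ satisfies $E\,a^{-1/14}\le e^{h/2}$. Hence $E\log(1/a)\le7h$.*
2. *If $W_i\ge0$ and $v_iW_i\le1/2$, then*
$$E\sum_{i\in I}W_i(Y_i)\le6h,\qquad E\prod_{i\in I}(1+W_i(Y_i))^{1/14}\le e^{h/2}.$$
3. *If $\sigma_i=\lambda_i$ for all $i$, then $q\,E|I|\le h/(1-e^{1-q})$.*

*Proof.* Let $u_i(z_1,\dots,z_i)$ be the product measure of the section of $A$ over $(z_1,\dots,z_i)$. Given $Z_{<i}$, the function
$$f_i(z)=u_i(Z_{<i},z)/u_{i-1}(Z_{<i})$$
is a probability density with respect to $\lambda_i$.

At step $i$, reveal $Y_i$ and whether $i\in J$. If $i\in J$, then with probability $\min\{1,f_i(Y_i)/v_i(Y_i)\}$ put $i$ in $K$ and set $Z_i=Y_i$. In all other cases, draw $Z_i$ with $\lambda_i$-density proportional to $(f_i-v_i)_+$. Let $I=J\setminus K$. Writing $P_i$ and $E_i$ for conditioning on the earlier steps, we have
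$$\begin{aligned}
P_i[i\in K,\ Z_i\in dz]&=\min(f_i,v_i)\,d\lambda_i,\\
P_i[i\notin K,\ Z_i\in dz]&=(f_i-v_i)_+\,d\lambda_i,\\
P_i[i\in I,\ Y_i\in dz]&=(v_i-f_i)_+\,d\lambda_i.
\end{aligned}\tag{7}$$
So $Z_i$ has conditional density $f_i$. It follows that almost surely $Z\in A$ and $\prod_if_i(Z_i)=e^h$.

Put $H_i=\int(1-\sqrt{f_i})^2d\lambda_i$ and $\mathcal H=\sum_iH_i$. Since $E_if_i(Z_i)^{-1/2}=1-H_i/2\le e^{-H_i/2}$, successive conditioning gives
$$E\,e^{(\mathcal H-h)/2}\le1,\qquad\text{and hence}\qquad E\mathcal H\le h.\tag{8}$$

*Part 1.* Define a reference law $\bar P$ for $(Z,K)$ as follows: draw $Z_i\sim\lambda_i$ independently, and put $i$ in $K$ with probability $v_i(Z_i)$. Under $\bar P$, given $(K,Z_{K^c})$, the vector $Z_K$ has law $\bigotimes_{i\in K}\sigma_i$. Thus $a=\bar P[Z\in A\mid K,Z_{K^c}]$.

By (7), the actual law of $(Z,K)$ has $\bar P$-density $\Lambda=\prod_i\ell_i$. Here $\ell_i$ is the value at $Z_i$ of $\min(f_i,v_i)/v_i$ if $i\in K$, and of $(f_i-v_i)_+/(1-v_i)$ otherwise. Since $\Lambda$ vanishes when $Z\notin A$,
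$$E\frac1{a\Lambda}\le\bar E\,\frac{1_A(Z)}a\le1.\tag{9}$$

Dropping indices, we have $E_i[\ell_i/f_i(Z_i)]=\int_{f>0}\Psi\,d\lambda_i$, where
$$\Psi=\frac1f\left[\frac{\min(f,v)^2}{v}+\frac{(f-v)_+^2}{1-v}\right]
=f+\begin{cases}\dfrac{v}{1-v}\,\dfrac{(f-1)^2}{f},&f\ge v,\\[2mm]\dfrac{1-v}{v}\,f,&f<v.\end{cases}$$
In the first case use $(1+\sqrt f)^2v/f\le(1+\sqrt v)^2$. In the second use $f/v\le(1-\sqrt f)^2/(1-\sqrt v)^2$. Both give
$$\Psi-f\le\frac{1+\sqrt v}{1-\sqrt v}\,(1-\sqrt f)^2\le6(1-\sqrt f)^2.$$
Therefore $E_i[\ell_i/f_i(Z_i)]\le e^{6H_i}$, and
$$E\big[\Lambda e^{-h-6\mathcal H}\big]\le1.\tag{10}$$
Now write
$$\frac1a=e^{7h}\cdot\frac1{a\Lambda}\cdot\Lambda e^{-h-6\mathcal H}\cdot\big(e^{(\mathcal H-h)/2}\big)^{12}.$$
By (8)–(10), each of the fourteen random factors has mean at most $1$. Hölder's inequality proves part 1.

*Part 2.* We have $W(v-f)_+\le\frac12\,1_{\{f<1/2\}}\le6(1-\sqrt f)^2$. By (7), this gives $E_i[1_{\{i\in I\}}W_i(Y_i)]\le6H_i$, and the first bound follows from (8). Also, $\Pi=\prod_{i\in I}(1+W_i(Y_i))$ satisfies $E[\Pi e^{-6\mathcal H}]\le1$. The same Hölder argument gives $E\,\Pi^{1/14}\le e^{6h/14}$.

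*Part 3.* Here $v_i=1/q$. By convexity, $f\log f-f+1\ge1-e^{1-q}-(q-1)f$. Since $qe^{1-q}\le1$ and the left side is nonnegative,
$$f\log f-f+1\ge(1-e^{1-q})(1-qf)_+.$$
Integrate and sum over $i$, using (7) and $\sum_iE\int f_i\log f_i\,d\lambda_i=h$. ∎

In all three cases of Proposition 1, $\lambda$ has a finite moment of some order $\gamma>0$. Indeed, $(\mathrm E_1)$ applied to Euclidean balls gives $\lambda(|z|\ge2kt)\le\frac12\lambda(|z|\ge t)$ for large $t$, and $(\mathrm E_2)$ implies $(\mathrm E_1)$.

Choose $\delta>0$ such that $g\ge g(0)/2$ on $G\cap(-2\delta,2\delta)^d$. For $\mathbb Z^d$, take $\delta=1/2$. Partition $G$ into *cells* by a grid of half-open cubes of side $\delta$, and let $[y]$ be the cell of $y$. Fix $\theta\in(0,1)$ with $\gamma(1-\theta)/\theta>d$. By Hölder's inequality and the moment bound,
$$S=\sum_{\text{cells }\Delta}\lambda(\Delta)^{1-\theta}<\infty.$$
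Define
$$w(y)=\frac{\lambda([y])}{2S^{1/\theta}}\le\frac12,\qquad S'=\int w^{-\theta}d\lambda<\infty,\qquad\kappa=2+\frac1\theta.$$

**Lemma 4 (Cost of discarded coordinates).** *Let $V=U+U'$, where $U,U'\sim\lambda^N$ are independent. For every $I\subset[N]$ and $y\in G^N$,*
$$P[\|V-y_I\|\le4r]\ge F(r)^\kappa\prod_{i\in I}w(y_i).$$

*Proof.* Write $F=F(r)$ and $m=|I|$. By Fubini's theorem, for any set of free coordinates, $A=\{\|z\|\le r\}$ has a section of measure at least $F$. The difference of two points of a section, extended by zero, has gauge at most $2r$.

Take such a section with free coordinates $I^c$. Since $\lambda$ is symmetric, both $U_{I^c}$ and $-U'_{I^c}$ lie in it with probability at least $F^2$. Hence $P[\|V_{I^c}\|\le2r]\ge F^2$.

Next take such a section $A'\subset G^I$. As $\Delta$ ranges over products of cells,
$$F\le\sum_\Delta\lambda^I(A'\cap\Delta)\le S^m\max_\Delta\lambda^I(A'\cap\Delta)^\theta.$$
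Translate a maximizing set $A'\cap\Delta$ so that it contains the origin, and call the result $A''$. Then $A''\subset(-\delta,\delta)^{dm}$, its points have gauge at most $2r$, and its volume is at least $F^{1/\theta}(S^{1/\theta}g(0))^{-m}$.

With probability $\prod_{i\in I}\lambda([y_i])$, we have $U_i\in[y_i]$ for all $i\in I$. On this event, the density of $U'_I$ is at least $(g(0)/2)^m$ on $y_I-U_I+A''$. Hence
$$P[\|V_I-y_I\|\le2r]\ge F^{1/\theta}\prod_{i\in I}w(y_i).$$
Since $V_I$ and $V_{I^c}$ are independent, the lemma follows. ∎

The next proof is a duality argument of Strassen's type [12].

**Lemma 5 (Decomposition).** *Assume $(\mathrm E_1)$ and set $W=1+\log(1/w)$, or assume $(\mathrm E_2)$ and set $W=w^{-\theta}$. There are $M<\infty$ and $G$-valued random variables $Y^1,\dots,Y^k$, possibly dependent, such that their sum has law $\lambda$ and the law of each $Y^j$ is at most $(M/W)\lambda$.*

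*Proof.* Let $B$ be open, and put $\epsilon=\lambda(B^c)$. In the first case, Jensen's inequality gives
$$\int_{B^c}W\,d\lambda\le\epsilon\big(1+\theta^{-1}\log(S'/\epsilon)\big).$$
In the second case this integral is at most $S'$. By Cauchy–Schwarz, in both cases $\int_{B^c}d\lambda/W\ge c'\varphi_i(\epsilon)$ for a constant $c'>0$. Apply $(\mathrm E_i)$ to $B\cap(-B)$ and use (3). For a suitable constant multiple $\beta$ of $\lambda/W$, we get
$$\lambda((kB)^c)\le\beta(B^c)\quad\text{for every open }B.\tag{11}$$

Let $\mathcal K$ be the convex set of measures $\sum_j\mathrm{law}(Y^j)$, taken over all tuples whose sum has law $\lambda$. For bounded continuous $\phi\ge0$, set
$$\phi^*(x)=\inf\Big\{\max_j\phi(y_j):y_1+\dots+y_k=x\Big\}.$$
Then $\{\phi^*<t\}=k\{\phi<t\}$. Integrating (11) over $t$ gives $\int\phi^*d\lambda\le\int\phi\,d\beta$. Nearly minimizing tuples can be chosen measurably, by taking $(y_1,\dots,y_{k-1})$ from a countable dense set. Consequently,
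$$\inf_{\sigma\in\mathcal K}\int\phi\,d\sigma\le k\int\phi\,d\beta.\tag{12}$$

The set $\mathcal M=\{\sigma:0\le\sigma\le k\beta\}$ is convex and compact for weak convergence. If it missed the closure of $\mathcal K$, the Hahn–Banach theorem would give a bounded continuous $\psi$ with
$$\inf_{\mathcal K}\int\psi\,d\sigma>\sup_{\mathcal M}\int\psi\,d\sigma=k\int\psi_+\,d\beta.$$
This contradicts (12) for $\phi=\psi_+$.

So some sequence in $\mathcal K$ converges to an element of $\mathcal M$. The corresponding joint laws on $G^k$ are tight, and any subsequential limit has the required properties. ∎

*Proof of Proposition 1.* In parts 1 and 2, take $W$, $M$ and the decomposition from Lemma 5, and fix an integer $q\ge\max(2,2M)$. In part 3, take $k=1$, $Y^1\sim\lambda$, $W=1$ and $q=2$. In each case the law of $Y^j$ is $\sigma^j=qv^j\lambda$, with $v^j\le v^jW\le1/2$. Put $\bar w_j=\int w\,d\sigma^j>0$. All these objects depend only on $\mathcal D$.

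Decompose the coordinates of $X-X'$ independently, each by the conditional law of the tuple given its sum. This gives $X-X'=\sum_jY^j$, where now $Y^j\sim(\sigma^j)^N$. Independently, assign each index uniformly to one of $q$ classes $J_1,\dots,J_q$. Then
$$X=X'+\sum_{j=1}^k\sum_{l=1}^qY^j_{J_l}.$$
Apply Lemma 3 to each pair $(Y^j,J_l)$ with $A=\{\|z\|\le r\}$. Call the outputs $K_{jl}$, $I_{jl}$ and $a_{jl}$.

For each pair $(j,l)$, draw fresh independent vectors $\tilde Y^{jl}\sim(\sigma^j)^N$ and $V^{jl},\tilde V^{jl}$ as in Lemma 4. Let $Q$ be the conditional law of
$$X'+\sum_{j,l}\big(\tilde Y^{jl}_{J_l}+V^{jl}-\tilde V^{jl}\big)$$
given $X'$ and the classes. The random measure $Q$ is independent of $X$.

Condition on everything except the fresh vectors. With indices suppressed, the error in one summand is
$$(\tilde Y_J+V-\tilde V)-Y_J=(\tilde Y_K-Y_K)+(V-Y_I)+(\tilde Y_I-\tilde V).$$
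The three terms on the right are independent, and we bound them in turn.

- The first has gauge at most $2r$ whenever $(\tilde Y_K,Z_{K^c})\in A$, because $(Y_K,Z_{K^c})\in A$. This event has probability $a$.
- By Lemma 4, the second has gauge at most $4r$ with probability at least $e^{-\kappa h}\prod_{i\in I}w(Y_i)$.
- By Lemma 4 averaged over $\tilde Y_I$, the third has gauge at most $4r$ with probability at least $e^{-\kappa h}\bar w^{|I|}$.

The product of these probabilities over all $(j,l)$ is a lower bound on $Q(B(X,10kqr))$, and it is almost surely positive. Set
$$T=\log\frac{Q(B(X,10kqr))}{F(20kqr;X)}.$$
By (2) and the independence of $Q$ and $X$, we have $Ee^T\le1$. Moreover,
$$\log\frac1{F(20kqr;X)}\le T+\sum_{j,l}\Big[\log\frac1{a_{jl}}+2\kappa h+\sum_{i\in I_{jl}}\log\frac1{\bar w_j\,w(Y^j_i)}\Big].\tag{13}$$

*Part 1.* Here $\log(1/(\bar w_jw))$ is at most a constant multiple of $W$. Take expectations in (13), and use $ET\le0$ and Lemma 3.

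*Part 2.* Here $\log(1/(\bar w_jw))$ is at most a constant multiple of $\log(1+W)$. By Lemma 3, the right side of (13) is a sum of $1+3kq$ variables $T_n$ with $Ee^{T_n/c_n}\le e^h$, where the $c_n>0$ depend only on $\mathcal D$. Convexity gives $E\exp(\sum_nT_n/\sum_nc_n)\le e^h$.

*Part 3.* For each of the two classes, Lemma 3 gives $m:=E|I|\le6h$. By Jensen's inequality,
$$E\sum_{i\in I}\log\frac1{w(Y_i)}\le\frac m\theta\log\frac{NS'}m\le\frac{6h}\theta\log\Big(e+\frac{NS'}{6h}\Big).$$
The remaining terms of (13) have expectation at most a constant multiple of $h$. ∎

### 3.4. Finite alphabets

For finite alphabets, Lemma 3 alone gives explicit constants, and the letters need not be identically distributed.

**Proposition 4.** *Let $\xi_1,\dots,\xi_N$ be independent, finitely supported random variables in an abelian group with a gauge. Suppose that every atom of every $\xi_i$ has mass at least $p$. Then the source $X=\sum_i\xi_i$ satisfies, for every integer $q\ge2$ and every $r\ge0$,*
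$$R(2qr)\le E\log\frac1{F(2qr;X)}\le\Big(7q+\frac{\log(1/p)}{1-e^{1-q}}\Big)\log\frac1{\max_xF(r;x)}.$$
*The last logarithm is at most $h(r)$.*

*Proof.* Let $x_0$ maximize $F(r;x)$, and let $A=\{z:\|\sum_iz_i-x_0\|\le r\}$. Split the indices at random into $q$ classes. Apply Lemma 3 to each class, with $Y_i=\xi_i$ and $\sigma_i=\lambda_i$ equal to the law of $\xi_i$. This gives $Z^l,K_l,I_l,a_l$ for $l=1,\dots,q$.

The sets $K_l$ and $I_l$ together partition $[N]$. So with conditional probability at least $\prod_la_lp^{|I_l|}$, an independent copy $\xi'$ satisfies
$$(\xi'_{K_l},Z^l_{K_l^c})\in A\quad\text{and}\quad\xi'_{I_l}=\xi_{I_l}\qquad\text{for all }l.$$
On this event $\|X-X'\|\le2qr$. Take logarithms, and apply parts 1 and 3 of Lemma 3 together with (1). ∎

Taking the gauge $1_{\{z\ne0\}}$, $r=0$ and $q=\lceil\log\log(1/p)\rceil+1$ gives the following.

**Corollary 2.** *As $p\to0$, the Shannon entropy and min-entropy of every such sum satisfy*
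$$H(X)\le\Big(\log\frac1p+7\log\log\frac1p+O(1)\Big)H_\infty(X).$$

The leading term is sharp, since a single Bernoulli$(p)$ variable has $H/H_\infty=\log(1/p)+1+o(1)$.

## 4. Examples

Let $d=1$ and $\bar T(t)=P[|\xi|>t]$. For unimodal letters, both expansion conditions reduce to tail conditions.

**Proposition 5.** *Every boundedly supported $\mathcal D$ satisfies $(\mathrm E_2)$. If $\mathcal D$ has a unimodal density or mass function, then $(\mathrm E_i)$ holds if and only if, for some $k$ and $c$,*
$$\bar T(kt)\le c\,\varphi_i(\bar T(t))\quad\text{for all large }t.\tag{14}$$

*Proof.* All intervals below are intersected with $G$. Let $B$ be open and symmetric, and put $\epsilon=\lambda(B^c)$. For positive $t\in G$,
$$t\min_{[-t,t]}g>2\epsilon\quad\Longrightarrow\quad[-t,t]\subset2B.\tag{15}$$
Indeed, for $0\le z\le t$, the map $y\mapsto z-y$ preserves $[z-t,t]$. This interval has volume at least $t$, and $B$ misses less than $t/2$ of it. So $B$ meets $z-B$.

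Suppose the support is bounded. If $G=\mathbb R$ and $\epsilon$ is small, (15) puts a fixed interval around $0$ in $2B$, so a fixed sumset of $B$ contains the support of $\lambda$. If $G=\mathbb Z$ and $\epsilon$ is small, $B$ itself contains that support. In both cases $(\mathrm E_2)$ holds, and (14) is trivial.

Now suppose $\mathcal D$ is unimodal with unbounded support. Put $\tau(t)=\lambda(|z|>t)$. For large $t$ we have $\frac12\bar T(2t)\le\tau(t)\le2\bar T(t/2)$. By (3), condition (14) is therefore equivalent to the same condition for $\tau$. Its necessity follows by taking $B=(-2t,2t)$.

For sufficiency, write the density of $\mathcal D$ as an integral of indicators of nested intervals. The overlap of two nested intervals does not increase as one is shifted in either direction. Hence $g(z)$ is nonincreasing in $|z|$. It is positive everywhere because the support is unbounded, and $tg(t)\to0$ as $t\to\infty$. If $\epsilon=0$, then (15) gives $2B=G$.

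Choose an integer $K\ge2$ so large that $\tau(Kt)\le c\,\varphi_i(\tau(t))\le\tau(t)/2$ for all $t\ge K$. For $0<\epsilon<g(1)/2$, let $j\ge0$ be the largest integer with $K^jg(K^j)>2\epsilon$. Then
$$\tfrac12\tau(K^{j+1})\le\tau(K^{j+1})-\tau(K^{j+2})\le2K^{j+2}g(K^{j+1})\le4K\epsilon.$$
By (15), the sumset $(2K^2)B$ contains $[-K^{j+2},K^{j+2}]$. Its complement therefore has measure at most $\tau(K^{j+2})\le c\,(8K)^2\varphi_i(\epsilon)$. ∎

This gives the following classification.

| Letter | $\log(1/\bar T(t))$ | $(\mathrm E_1)$ | $(\mathrm E_2)$ |
|---|---|---|---|
| Gaussian, Laplace, generalized Gaussian, geometric | $\asymp t^\beta$, $\beta>0$ | yes | yes |
| Poisson | $\sim t\log t$ | yes | yes |
| Standard lognormal | $\frac12\log^2t+O(\log\log t)$ | yes | no |
| Student, Pareto | $\gamma\log t+O(1)$ | no | no |

**The threshold.** Consider a unimodal letter with $\bar T(t)=t^{-(\log\log t)^\alpha}$ for large $t$, where $\alpha>0$. For $k>1$ we have $\log(\bar T(t)/\bar T(kt))\sim(\log k)(\log\log t)^\alpha$, while $\log\log(1/\bar T(t))\sim\log\log t$. So $(\mathrm E_1)$ holds exactly when $\alpha\ge1$. In particular, finiteness of all moments does not suffice.

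**Power tails.** Let $\bar T(t)\asymp t^{-\gamma}$, use the maximum norm on $G^N$, and put $\epsilon=\tau(r)$. For large $r$, we have $h=h(r)\asymp N\epsilon$. For any fixed $C$, applying (1) and then (4) to each letter gives
$$R(Cr)\ge\frac N2\,\tau\big((4C+2)r\big)\log\frac1\epsilon\ge c\,h\log\frac Nh,$$
where $c>0$ does not depend on $N$ or $r$. Thus the logarithmic loss in Proposition 1(3) has the correct order.

**Sparse letters.** The standing assumption cannot simply be removed. For one Bernoulli–Gaussian letter with the gauge $|z|$, the atom keeps $h(r)$ bounded as $r\to0$, while $R(r)\to\infty$ by (1).

## 5. Conclusions

For lattice letters and letters with square-integrable density, we characterized when the PDD determines the rate-distortion function and RCQ performance, up to dimension-free constants and under every translation-invariant metric. In each case the answer is a sumset condition on one letter, which for unimodal letters is a tail condition. When the first condition fails, any finite moment of positive order limits the loss in rate to a logarithmic factor, and power tails attain this loss. The constants in Propositions 1–3 were not optimized. We do not know whether the one-letter inequalities imply the dimension-free ones for singular continuous laws.
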